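# A Velocity Jump Approach for Doubly Intractable Log-Concave Posteriors with Nearly Optimal Worst-Case Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations from the model dominate the cost of Bayesian inference with an intractable normalizing function, and many methods try to save simulations by storing and reweighting them. We study how many are needed in the worst case. We consider $d$-parameter exponential families with bounded sufficient statistics, an exact simulator, and a smooth log-concave prior whose score grows at most linearly. We construct a Monte Carlo velocity jump (MC-VJ) sampler. Up to a total variation error $\delta$, its $n$ particles estimate the posterior expectation of every square-integrable function with at most three times the mean squared error of $n$ independent draws. It uses $\widetilde O(d^3+nd)$ simulations on average. The size of the statistics, the scales of the prior and posterior, and $\delta$ enter only through logarithms, so the bound holds across phase transitions. Conversely, for large $d$ and any budget $M\le e^{cd}$, every algorithm that sees the model only through its simulator makes an error of order at least $\sqrt{d/(M\log(dM))}$ in a posterior mean of some such model. For polynomial budgets above the set-up cost, the optimal worst-case error is therefore $\sqrt{d/M}$ posterior standard deviations, up to logarithmic factors.

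## 1 Introduction

Potts models, exponential random graph models (ERGMs) and Ising network models have likelihoods of the form $f(x\mid\theta)=\exp\{\theta^\top S(x)\}/Z(\theta)$, where $\theta\in\mathbb R^d$ and $Z(\theta)$ cannot be computed. The posterior $\pi(\theta)\propto p(\theta)f(x\mid\theta)$ is then called doubly intractable. Algorithms for it replace evaluations of $Z(\theta)$ by simulations $Y\sim f(\cdot\mid\theta)$. Each simulation produces an entire lattice or network, so the number of simulations is the natural measure of cost.

The exchange algorithm (Murray et al., 2006) and its approximation by Liang (2010) make a new simulation at every step. Other methods store simulations and reuse them (Boland et al., 2018; Park and Haran, 2020; Tan and Friel, 2020); see Haran et al. (2026) for a review. Lee et al. (2024) combine reuse with Stein variational gradient descent (SVGD). Their MC-SVGD algorithm moves $n$ particles along gradients estimated from $m$ stored simulations. They state a kernel Stein discrepancy (KSD) bound of order $(\log\log n)^{-1/2}+m^{-1/2}$ for the best iterate, and they leave models with $d\ge1000$ as an open problem. This raises two questions. How must the simulation budget grow with $d$? And how much can reuse save?

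The general theory known to us does not settle these questions. Wang (2022) compares the exchange algorithm with its Metropolis–Hastings counterpart, and Banerjee et al. (2025) sharpen the SVGD rate for exact gradients. Chen et al. (2026) give high-accuracy samplers for stochastic gradients, at a cost polynomial in the smoothness of the log density and in the noise level. In our setting both quantities are governed by the variance of $S(Y)$, which spikes at a first-order phase transition. Without smoothness, Kook and Vempala (2025) use $\widetilde O(d^2)$ exact density evaluations per draw, from a warm start in isotropic position. Liu et al. (2026) simulate a reflected dynamics in a convex body with $\widetilde O(d^2)$ membership queries per unit time.

We answer both questions, up to logarithmic factors, for exponential families with bounded statistics, an exact simulator, and a smooth log-concave prior with a score of at most linear growth. After a set-up costing $\widetilde O(d^3)$ simulations, our sampler spends $\widetilde O(d)$ simulations per effective sample (Theorem 1). It requires no asymptotic normality, no bound on a condition number, and no assumption that the data come from the model. In the other direction, any method that accesses the model only by simulation needs at least of order $d/\log(dM)$ simulations per effective sample in the worst case, whenever its total budget satisfies $M\le e^{cd}$ (Theorem 2). A store of simulations must therefore be exponentially large before the cost per effective sample can become independent of $d$.

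Several ingredients are borrowed. The sampler modifies the bouncy particle sampler (Bouchard-Côté et al., 2018). Samplers of this type remain exact with unbiased gradient estimates (Pakman et al., 2017; Vanetti et al., 2017), including estimates obtained by simulation (Frazier et al., 2024). Replacing reflections by small velocity jumps is an idea of Monmarché et al. (2023). The test function in our relaxation proof, and its use with Bochner's identity, come from hypocoercivity theory (Dolbeault et al., 2015; Andrieu et al., 2021; Lu and Wang, 2022). The set-up follows Lovász and Vempala (2006), and the lower bound uses random polytopes in the style of Nazarov (2003). What we add are three estimates showing that the geometry of the posterior controls the noise of the simulator, and a family of models in which a simulation reveals almost nothing.

Section 2 gives notation and background. Section 3 presents the sampler and the main theorems. Section 4 applies them to standard models, and Section 5 discusses limitations. The proofs of the theorems are in the supplementary material.

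## 2 Background

### 2.1 Notation

Subtracting the observed statistic, we assume $S(x)=0$. With $A=\log Z$ and $p\propto e^{-U}$, the posterior is $\pi\propto e^{-U-A}$. A *simulation* at $\theta$ returns $S(Y)$ for a fresh $Y\sim f(\cdot\mid\theta)$. We count only simulations; computations involving the prior alone are free.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

We use two facts about log-concave distributions.

- **(F1)** A real log-concave variable with mean zero and variance one has density at most $1$ and tails bounded by $Ce^{-ct}$ (Lovász and Vempala, 2007).
- **(F2)** The Poincaré constant of a log-concave distribution on $\mathbb R^d$ is at most $C\log(2d)$ times the largest eigenvalue of its covariance (Klartag, 2023).

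### 2.2 Monte Carlo Gradients

Our set-up passes through tempered posteriors, so we use a slightly larger class. A *working target* with constant $B$ is a probability density $\pi\propto e^{-V}$ with $V=U+\beta A$, where $0<\beta\le1$ and $U$ is smooth and convex. Its *simulated gradient* at $\theta$ is
$$G=\nabla U(\theta)+\beta S(Y),\qquad Y\sim f(\cdot\mid\theta).$$
We require $|G|\le B(1+|\theta|)$ and $\mathbb E_\pi|\theta|^2\le B^2$. For $\beta=1$, the vector $-G$ is the gradient estimate of Lee et al. (2024) with $m=1$. The exponential family identities give
$$\mathbb E[G\mid\theta]=\nabla V(\theta),\qquad \operatorname{Cov}(G\mid\theta)=\beta^2\nabla^2A(\theta)\preceq\nabla^2V(\theta).\tag{1}$$

Invertible linear changes of the parameter preserve this class, with a different $B$. We call a working target *$r$-rounded* if its Poincaré constant is at most $1$ and its covariance is at least $r^2I$. This forces $r\le1$.

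## 3 Velocity Jump Sampling for Doubly Intractable Distributions

### 3.1 The Monte Carlo Velocity Jump Process

The state is $(\theta,v)\in\mathbb R^{2d}$, and $\dot\theta=v$ between events. Given a simulated gradient $G$ at the current position and an independent $\zeta\sim N(0,1)$, put
$$b=v^\top G+d\,\zeta,\qquad s=(|G|^2+d^2)^{1/2},\qquad z=b/s.$$
Thus $z$ is the component of $(v,\zeta)$ along the vector $(G,d)\in\mathbb R^{d+1}$. There are four kinds of events.

1. **Bounce.** This occurs at rate $\lambda(\theta,v)=\mathbb E[b_+\mid\theta,v]$. Draw $(G,\zeta)$ from its law weighted by $b_+$, and set $v\leftarrow v-2zG/s$.
2. **Directional refresh.** At rate $d$, draw $(G,\zeta)$ and $z'\sim N(0,1)$, and set $v\leftarrow v+(z'-z)G/s$.
3. **Full refresh.** At rate $1$, redraw $v\sim N(0,I)$.
4. **Recording.** At rate $\kappa=10^{-3}$, output $\theta$ as a particle.

When $|G|\ll d$, a bounce is a small kick and the motion resembles Hamiltonian dynamics. When $|G|\gg d$, as at a sharp phase transition, a bounce is nearly a mirror reflection.

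### 3.2 Implementation Details

The bounce rate is unknown, and thinning against a global bound would cost a power of $B$. We instead test a point ahead of the current position. By the exponential family structure, a bound on the median of $v^\top G$ there implies an exponential tail bound on the first half of the way to it (Lemma S3).

**Algorithm 1 (MC-VJ).**
*Input:* a working target, an initial $\theta$, and integers $\ell,n$. *Output:* $n$ particles.

1. Draw $v\sim N(0,I)$.
2. Set $\tau=1/d$.
3. Draw $\ell$ simulated gradients at $\theta+2\tau v$. If at least $\ell/3$ of them satisfy $v^\top G>1/\tau$, halve $\tau$ and repeat this step.
4. Move with velocity $v$ for time $\tau$ or until the first event. Propose bounces at rate $\ell/\tau$. At a proposal, draw $(G,\zeta)$ and accept it with probability $\min(1,\tau b_+/\ell)$. The other three clocks run as in Section 3.1.
5. Carry out the event, if there is one. Return to Step 2 until $n$ particles have been recorded.

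The algorithm should be run in coordinates in which the target is rounded, from a warm start. When these are not available, we obtain them by annealing (Lemma S4).

### 3.3 Theoretical Justification for MC-VJ

Let $B\ge2$ be known.

**Assumption 1 (Bounded statistics, exact simulator).** The base measure of the model is finite, $|S(y)|\le B$ for all $y$, and the model can be simulated exactly at every $\theta\in\mathbb R^d$.

**Assumption 2 (Log-concave prior).** The function $U$ is infinitely differentiable and convex, with $|\nabla U(\theta)|\le B(1+|\theta|)$. The posterior is proper and $\mathbb E_\pi|\theta|^2\le B^2$.

A very crude value of $B$ suffices, because only $\log B$ appears in the cost.

The proof of the upper bound has three parts. First, the posterior mean of $|G|$ is $O(d/r)$, so events occur at rate $\widetilde O(d)$ (Lemma S1). Second, the process relaxes in constant time, because the curvature term in Bochner's identity absorbs the noise in (1) (Theorem S1). Third, each event costs only polylogarithmically many simulations on average (Theorem S2).

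**Theorem 1 (Simulation cost of MC-VJ).** *Suppose Assumptions 1 and 2 hold, and let $n\ge1$ and $0<\delta\le1/2$. With the annealed set-up, MC-VJ uses on average at most*
$$C(d^3+nd)\log^C(dBn/\delta)$$
*simulations. Its output is within total variation distance $\delta$ of a stationary sequence $\theta_1^*,\dots,\theta_n^*$ with marginal distribution $\pi$ such that*
$$\mathbb E\Big(\frac1n\sum_{i=1}^n\phi(\theta_i^*)-\mathbb E_\pi\phi\Big)^2\le\frac{3\operatorname{Var}_\pi\phi}{n}\qquad\text{for every }\phi\in L^2(\pi).\tag{2}$$

We may apply (2) to each coordinate of a square-integrable Stein feature map. The expected squared KSD of $\theta_1^*,\dots,\theta_n^*$ is therefore at most three times that of $n$ independent posterior draws.

The next theorem concerns *simulation algorithms*. Such an algorithm knows the prior, chooses its simulation points adaptively, and has unlimited computation and memory. It learns about the model only through the simulator. Importance weights depend only on the simulated statistics, so every scheme for reweighting or interpolating stored simulations is allowed.

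**Theorem 2 (A lower bound for all simulation algorithms).** *There are universal constants $c,C,d_0$ with the following property. For $d\ge d_0$ and $1\le M\le e^{cd}$, there are a prior, a unit vector $e$, and a collection of models on finite sample spaces. Each model satisfies Assumptions 1 and 2 with $B=(dM)^C$, and has $\operatorname{Var}_\pi(e^\top\theta)\le C$. For every simulation algorithm that uses at most $M$ simulations and outputs a number $\widehat T$, some model in the collection satisfies*
$$\mathbb P\left(\big|\widehat T-\mathbb E_\pi[e^\top\theta]\big|\ge c\sqrt{\frac{d}{M\log(dM)}}\right)\ge\frac14.$$

To combine the theorems, consider simulation algorithms with budget $M$ that estimate $\mathbb E_\pi\phi$ to within $\varepsilon(\operatorname{Var}_\pi\phi)^{1/2}$ with probability at least $4/5$. We require this for every model and prior satisfying the assumptions and for every given $\phi\in L^2(\pi)$. Let $\mathcal R(d,B,M)$ be the infimum of the attainable $\varepsilon$.

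**Corollary 1.** *If $d\ge d_0$, $B\ge(dM)^C$ and $d^3\log^C(dBM)\le M\le e^{cd}$, then*
$$c\sqrt{\frac{d}{M\log(dM)}}\le\mathcal R(d,B,M)\le\sqrt{\frac dM}\,\log^C(dBM).$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, take $\delta=1/20$ and the largest $n$ for which the cost bound in Theorem 1 is at most $M/20$. Stop the algorithm after $M$ simulations, and apply the inequalities of Markov and Chebyshev. ∎

## 4 Applications

Take the prior $N(0,\sigma^2I)$ and suppose $|S|\le B_0$. The posterior is $\sigma^{-2}$-strongly log-concave, and its mode has norm at most $\sigma^2B_0$. Hence the bounds in both assumptions hold with $B=2+B_0+\sigma^{-2}+\sigma^2B_0+\sigma\sqrt d$. Below, $\sigma$ is fixed and an exact simulator is assumed.

### 4.1 A Potts Model

On an $N\times N$ lattice, the number of agreeing neighbors gives $d=1$ and $B_0=2N^2$. The number of simulations per effective sample is polylogarithmic in $N$, $n$ and $1/\delta$. This holds for every number of colors and every observed lattice, including those whose posterior concentrates at the critical point.

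### 4.2 An Exponential Random Graph Model

Edge counts, homophily counts and geometrically weighted statistics with fixed decay are bounded by a polynomial in the number $N$ of nodes. With $d$ such statistics, the cost is $\widetilde O(d^3+nd)$, polylogarithmic in $N$. The posterior may lie next to a degenerate region of the model.

### 4.3 An Ising Network Model

With $k$ binary items and $N$ respondents, we have $d=k(k+1)/2$ and $B_0=N\sqrt d$. This is the high-dimensional example raised by Lee et al. (2024). By (2), a given accuracy for any one posterior mean or probability needs a number of particles that does not depend on $d$. After the set-up, each particle costs $\widetilde O(d)$ simulations.

## 5 Discussion

Under Assumptions 1 and 2, the worst-case price of an effective posterior sample is $d$ simulations, up to logarithmic factors, for polynomial budgets above the set-up cost. A sampler that never reuses a simulation attains this price.

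The results have limits. Our particles are weakly correlated, and we do not claim that they are independent. We count simulations and not the work inside each one, which can be large at the parameters visited. If each simulation has total variation error at most $\eta$, coupling shows that the output law changes by at most $\eta$ times the expected number of simulations. Unbounded statistics, as in Conway–Maxwell–Poisson regression, and priors with hard constraints are not covered as stated. The lower bound is a worst-case statement about black-box access, so reuse may still help greatly for nearly Gaussian posteriors or when the structure of the model is exploited. We have not optimized the constants or run numerical experiments.

It remains open whether the $d^3$ set-up cost can be reduced, and whether reuse can always achieve the saving of a factor $\log M$ that Theorem 2 leaves room for.

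---

# Supplementary Material

## A Theoretical Results for MC-VJ

Until Lemma S4, $\pi\propto e^{-V}$ is a working target. We put $\mu=\pi\otimes N(0,I)$ and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A log-concave density has exponential tails, which justifies the integrations by parts below.

Step 1 of the first lemma is a known estimate (see Eldan and Klartag, 2008), for which we include a short proof. Step 2 extends it to the simulated gradient.

**Lemma S1 (Size of the simulated gradient).** *If $\operatorname{Cov}_\pi\succeq r^2I$ and $\theta\sim\pi$, then $\mathbb E|G|\le64d/r$.*

*Proof. Step 1: $\mathbb E|\nabla V|\le16d/r$.* Integration by parts gives $\mathbb E[\nabla V(\theta)^\top(\theta-a)]=d$ for every fixed $a$. Taking $a$ to be a minimizer of $V$ and using convexity, we get $\mathbb EV-\min V\le d$. Hence $\mathbb E|V-\mathbb EV|\le2d$.

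Let $\theta'$ be an independent copy of $\theta$, and put
$$D=V(\theta')-V(\theta)-\nabla V(\theta)^\top(\theta'-\theta).$$
Then $D\ge0$ and $\mathbb ED=d$. Moreover,
$$\nabla V(\theta)^\top(\theta'-\mathbb E\theta')=\big(V(\theta')-\mathbb EV\big)-\big(D-\mathbb E[D\mid\theta]\big).$$
The right side has mean absolute value at most $4d$. By the density bound in (F1), the left side has conditional mean absolute value at least $r|\nabla V(\theta)|/4$ given $\theta$. This proves the claim.

*Step 2: $\mathbb E|G|\le4\,\mathbb E|\nabla V|$.* Fix a line $t\mapsto\theta+tv$ with $v\ne0$, and regard $U,A,V$ as functions of $t$. Let $\mathbb P_t$ be the law of $y=v^\top S(Y)$ at $\theta+tv$, so that $\mathbb E_ty=A'(t)$. Let $t_0$ minimize $V$, and put $y_0=A'(t_0)$.

For $t\ge t_0$, convexity of $U$ and $A$ gives $0\le\beta(A'(t)-y_0)\le V'(t)$. Therefore
$$\beta\,\mathbb E_t|y-A'(t)|=2\beta\,\mathbb E_t(A'(t)-y)_+\le2\,\mathbb E_t(y_0-y)_++2V'(t).$$
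Convexity of $A$ also gives $d\mathbb P_t/d\mathbb P_{t_0}\le e^{(t-t_0)(y-y_0)}$. Integrating over $t$ first, we obtain
$$\int_{t_0}^\infty\mathbb E_t(y_0-y)_+\,dt\le\mathbb P_{t_0}(y<y_0).$$
The symmetric bounds hold for $t\le t_0$, with $\mathbb P_{t_0}(y>y_0)$ on the right. Since $e^{-V}\le e^{-V(t_0)}$ and $\int|V'|e^{-V}dt=2e^{-V(t_0)}$, it follows that
$$\int\beta\,\mathbb E_t|y-A'(t)|\,e^{-V}dt\le3\int|V'|e^{-V}dt.$$
Now $v^\top G=V'+\beta(y-A')$. Integrating over all lines parallel to $v$ gives $\mathbb E|v^\top G|\le4\,\mathbb E|v^\top\nabla V|$. Averaging over $v\sim N(0,I)$ completes the proof. ∎

Under $\mu$, the variable $b$ is $N(0,s^2)$ given $(\theta,G)$. For an $r$-rounded target we conclude that
$$\mathbb E_\mu\lambda\le d+\mathbb E|G|\le65d/r.\tag{3}$$

Let $q_\theta(v,dv')$ be the combined rate kernel of the three kinds of velocity jumps. Its total rate is $\bar\lambda=\lambda+d+1$. Put
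$$Qu(\theta,v)=\int q_\theta(v,dv')\,u(\theta,v'),\qquad \mathcal Lu=v^\top\nabla_\theta u+Qu-\bar\lambda u,$$
$$\mathcal E(u,\psi)=\frac12\int d\mu\int q_\theta(v,dv')\,[u(\theta,v')-u(\theta,v)]\,[\psi(\theta,v')-\psi(\theta,v)],$$
and $\mathcal E(u)=\mathcal E(u,u)$. Call $u$ *regular* if it is absolutely continuous along every ray $t\mapsto(\theta+tv,v)$, and both $u$ and its derivative along rays grow at most polynomially. The term $v^\top\nabla_\theta u$ denotes this derivative.

**Lemma S2 (Invariance).** *The process does not explode and leaves $\mu$ invariant. For regular $u$ and $\psi$,*
$$\langle u,\mathcal L\psi\rangle+\langle\psi,\mathcal Lu\rangle=-2\mathcal E(u,\psi).\tag{4}$$

*Proof.* A bounce reflects $(v,\zeta)$, so it increases $|v|^2$ by at most $\zeta^2$. A directional refresh increases $|v|^2$ by at most $\zeta^2+z'^2$. Hence $\mathcal L(1+|\theta|^2+|v|^2)$ is at most a constant multiple of $1+|\theta|^2+|v|^2$. The rates are locally bounded, so there is no explosion.

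Write $\check u(\theta,v)=u(\theta,-v)$. We claim that
$$\langle\psi,Ou\rangle=\langle\check u,O\check\psi\rangle\qquad(u,\psi\ge0)\tag{5}$$
holds when $O=Q$, and when $O$ is free motion for a fixed time, killed at rate $\bar\lambda$. For killed motion, it follows from $\lambda(\theta,v)-\lambda(\theta,-v)=v^\top\nabla V(\theta)$. For bounces, the map that reflects $(v,\zeta)$ and then changes its sign preserves both the Gaussian law and $b$, and it turns a jump $v\to v'$ into the jump $-v'\to-v$. The two refresh kernels are reversible and commute with $v\mapsto-v$.

Summing over the number of jumps and integrating over their times shows that the transition operator $P_t$ satisfies (5). Taking $\psi=1$ and using $P_t1=1$ gives invariance. Finally, Dynkin's formula for the stationary process gives $\int\mathcal L(u\psi)\,d\mu=0$, since all terms are integrable. Expanding this identity gives (4). ∎

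Let $P=\kappa\int_0^\infty e^{-\kappa t}P_t\,dt$ be the transition operator from one recording to the next.

**Theorem S1 (Dimension-free relaxation).** *If the Poincaré constant of $\pi$ is at most $1$, then $\|P\phi\|\le\|\phi\|/2$ for every $\phi\in L^2(\mu)$ with mean zero.*

*Proof.* It suffices to treat bounded $\phi$. Then $u=P\phi$ is bounded and has mean zero. Conditioning on the first event gives
$$u(\theta,v)=\int_0^\infty\exp\Big\{-\kappa t-\int_0^t\bar\lambda(\theta+t'v,v)\,dt'\Big\}\,(\kappa\phi+Qu)(\theta+tv,v)\,dt.$$
Hence $u$ is regular and $\kappa\phi=\kappa u-\mathcal Lu$. By (4), $\mathcal E(u)=-\langle u,\mathcal Lu\rangle$, and therefore
$$\mathcal E(u)\le\|u\|\,\|\mathcal Lu\|,\qquad\|\mathcal Lu\|\le\kappa\|\phi\|.\tag{6}$$

In what follows, $(\theta,v)\sim\mu$ and $(G,\zeta)$ is drawn without weighting. Put $\bar u=\mathbb E[u\mid\theta]$. Let $\mathcal F$ be generated by $\theta$, $G$, and the component of $(v,\zeta)$ orthogonal to $(G,d)$. Given $\mathcal F$, the variable $z$ is standard normal, and a directional refresh resamples it. Thus
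$$\mathcal E(u)\ge d\,\mathbb E\operatorname{Var}(u\mid\mathcal F)+\|u-\bar u\|^2.\tag{7}$$

It remains to control $\bar u$. Let $\mathcal L_0=\Delta-\nabla V^\top\nabla$, and take $g\in C_c^\infty(\mathbb R^d)$ with $\|\mathcal L_0g\|=1$. Bochner's identity and the Poincaré inequality give
$$\mathbb E|\nabla^2g|_F^2+\mathbb E[\nabla g^\top\nabla^2V\,\nabla g]=1,\qquad\mathbb E|\nabla g|^2\le1.$$
In particular, $\|\nabla V^\top\nabla g\|\le\|\Delta g\|+1\le\sqrt d+1$. Put $\xi=G^\top\nabla g$. By (1),
$$\mathbb E\xi^2\le\|\nabla V^\top\nabla g\|^2+\mathbb E[\nabla g^\top\nabla^2V\,\nabla g]\le5d.\tag{8}$$

We apply (4) with $\psi=v^\top\nabla g$, which satisfies $\|\psi\|\le1$. A bounce changes $\psi$ by $-2z\xi/s$, and a directional refresh changes it by $(z'-z)\xi/s$. Using $s\ge d$, $\mathbb Ez_+^3<1$ and (8), we get
$$\mathcal E(\psi)=2\,\mathbb Ez_+^3\;\mathbb E[\xi^2/s]+d\,\mathbb E[\xi^2/s^2]+\|\psi\|^2\le16.$$
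The same increments give
$$\mathcal L\psi=\mathcal L_0g+\Psi-\mathbb E[\xi\eta\mid\theta,v],$$
where
$$\Psi=v^\top\nabla^2g\,v-\Delta g-\psi,\qquad\eta=2z_+^2-1+(d/s)z.$$
Here $\mathbb E[\Psi\mid\theta]=0$ and $\|\Psi\|^2=2\,\mathbb E|\nabla^2g|_F^2+\|\psi\|^2\le3$. Also $\mathbb E[\eta\mid\mathcal F]=0$ and $\mathbb E[\eta^2\mid\mathcal F]\le(\sqrt5+1)^2$. Since $\xi$ is $\mathcal F$-measurable, (7) and (8) imply
$$|\mathbb E[u\xi\eta]|\le(\sqrt5+1)\sqrt{5d}\,\sqrt{\mathcal E(u)/d}\le8\sqrt{\mathcal E(u)}.$$
Substituting into (4) and using the Cauchy–Schwarz inequality for $\mathcal E$, we obtain
$$\langle\bar u,\mathcal L_0g\rangle=-\langle\psi,\mathcal Lu\rangle-2\mathcal E(u,\psi)-\langle u-\bar u,\Psi\rangle+\mathbb E[u\xi\eta]\le\|\mathcal Lu\|+18\sqrt{\mathcal E(u)}.$$

The operator $\mathcal L_0$ is essentially self-adjoint on $C_c^\infty(\mathbb R^d)$ (Bakry et al., 2014, Section 3.2), and the kernel of its closure consists of constants. So the functions $\mathcal L_0g$, $g\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi)$. The last display therefore bounds $\|\bar u\|$. Together with (6) and (7), it gives
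$$\|u\|\le\|\mathcal Lu\|+19\sqrt{\|u\|\,\|\mathcal Lu\|}.$$
Hence $\|u\|\le363\|\mathcal Lu\|\le0.363\|\phi\|$. ∎

We now turn to the cost of simulating the process.

**Lemma S3 (Looking ahead).** *Fix $(\theta,v)$, and let $a_t=v^\top G$, where $G$ is a simulated gradient at $\theta+tv$. Then $a_t$ is stochastically nondecreasing in $t$. If $\mathbb P(a_{2\tau}>1/\tau)\le1/2$, then*
$$\mathbb P(\tau a_t>1+w)\le2e^{-w}\qquad(0\le t\le\tau,\ w\ge0).$$

*Proof.* In the notation of Lemma S1, $a_t=U'(t)+\beta y$ with $y\sim\mathbb P_t$. The laws $\mathbb P_t$ have monotone likelihood ratios and $U'$ is nondecreasing. This gives the first claim.

Define $y_*$ by $U'(2\tau)+\beta y_*=1/\tau$, so that $\mathbb P_{2\tau}(y\le y_*)\ge1/2$. The event $\tau a_t>1+w$ implies $y>y_*+w/\tau$. Since $2\tau-t\ge\tau$,
$$\mathbb P_t(y>y_*+w/\tau)=\frac{\mathbb E_{2\tau}\big[e^{-(2\tau-t)(y-y_*)}\,1\{y>y_*+w/\tau\}\big]}{\mathbb E_{2\tau}\big[e^{-(2\tau-t)(y-y_*)}\big]}\le\frac{e^{-w}}{1/2}.\qquad∎$$

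**Theorem S2 (Cost from a warm start).** *Let the working target be $r$-rounded with constant $B\ge2$, and let the initial $\theta$ have density at most $4\pi$. Let $0<\epsilon\le1/2$ and $\ell\ge C\log(dBn/\epsilon)$. Then Algorithm 1 can be coupled with the exact process so that they agree up to the $n$th recording on an event $\Omega$ of probability at least $1-\epsilon$. The number $M$ of simulations satisfies $\mathbb E[M1_\Omega]\le C\ell^3nd/r$.*

*Proof.* For the exact process, let $T$ be the time of the $n$th recording, and let $N$ be the number of events in $[0,T]$. Put
$$\Xi=d\,T+N+\int_0^T\lambda(\theta_t,v_t)\,dt.$$
The law of the path is at most four times the stationary law, and $T$ is independent of the path. By (3), $\mathbb E\Xi\le Cnd/r$.

Since $\mathbb E|G|\le2B^2$, the mean of $\Xi$ is also polynomial in $d,B,n$. By (5), so is the expected sum of the speeds after all jumps in $[0,T]$. Markov's inequality gives $R=(dBn/\epsilon)^C$ such that, with probability at least $1-\epsilon/2$,
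$$\Xi\le R,\qquad\sup_{t\le T}(|\theta_t|+|v_t|)\le R.\tag{9}$$
Call one pass through Steps 2–5 a *segment*. Along a path satisfying (9), every tested value $v^\top G$ is at most $4BR^2$. So each segment makes at most $H=O(\log R)=O(\ell)$ tests.

*Coupling.* Call a test wrong if it passes although $\mathbb P(a_{2\tau}>1/\tau)>1/2$, or fails although this probability is below $1/6$. By Hoeffding's inequality, a test is wrong with probability at most $e^{-\ell/18}$.

The exact process is obtained from the algorithm by adding bounces at the omitted rate $\mathbb E(b-\ell/\tau)_+$. Suppose the last test of a segment is not wrong. Since $\tau b\le\tau a_t+|\zeta|$, Lemma S3 bounds the probability of an added bounce in that segment by
$$\sup_{t\le\tau}\mathbb E(\tau a_t+|\zeta|-\ell)_+\le Ce^{-\ell/2}.$$
Call a segment *faulty* if one of its first $H$ tests is wrong, if it has an added bounce, or if it has more than $3\ell$ proposals. Given the past, a segment that starts in the region $|\theta|+|v|\le R$ is faulty with probability at most $CHe^{-\ell/18}$.

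*Counting segments.* Assume (9), and count the segments in $[0,T]$ before the first faulty one. At most $N$ of them end in an event. At most $d\,T$ have no event and length $1/d$.

For the others, fix an interval between consecutive events and a length $\tau<1/d$. Suppose the first event-free segment of this length in the interval starts at time $t_1$. Its preceding test, with $2\tau$ in place of $\tau$, failed and was not wrong. By monotonicity in Lemma S3, $v^\top G$ exceeds $1/(2\tau)$ with probability at least $1/6$ at all points of the ray from time $t_1+4\tau$ on. Since $\mathbb P(\zeta>0)=1/2$, we have $\lambda\ge1/(24\tau)$ at these points. The fifth and each later segment of this length in the interval therefore contribute at least $1/24$ to $\int\lambda\,dt$.

There are at most $N$ intervals and $H$ lengths, so the total count is at most
$$N+d\,T+4HN+24\int_0^T\lambda\,dt\le24H\Xi.$$

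Let $\Omega$ be the event that (9) holds and none of the first $\lfloor24HR\rfloor+1$ segments of the run is faulty. A union bound gives $\mathbb P(\Omega)\ge1-\epsilon$. On $\Omega$, the count shows that the whole run has at most $24H\Xi$ segments, none of them faulty. Each uses at most $H\ell+3\ell+1$ simulations, so $M\le C\ell^3\Xi$. ∎

From now on, $\pi$ is the posterior of Theorem 1. For an integer $k\ge3$, put
$$W=U+A+\frac{|\theta|^2}{2B^2},\qquad\beta_1=\frac1{k^2B^4},\qquad\beta_{j+1}=\min\Big\{1,\ \beta_j\Big(1+\frac1{2k\sqrt d}\Big)\Big\}.$$
Let $m-1$ be the first index with $\beta_{m-1}=1$, so that $m=O(k\sqrt d\log(kB))$. Define
$$\pi_0\propto e^{-\beta_1(W-A)},\qquad\pi_j\propto e^{-\beta_jW}\quad(1\le j<m),\qquad\pi_m=\pi.$$
The density $\pi_0$ is strongly log-concave and involves only the prior, so sampling it needs no simulations.

**Lemma S4 (The annealing path).** *For $1\le j\le m$, the ratio $h_j=\pi_{j-1}/\pi_j$ satisfies $\pi_{j-1}(h_j>2)\le2^{2-k}$. Moreover, $c\operatorname{Cov}_{\pi_j}\preceq\operatorname{Cov}_{\pi_{j-1}}\preceq C\operatorname{Cov}_{\pi_j}$.*

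*Proof.* We first show that $\mathbb E_{\pi_j}h_j^k\le e^{1/2}$ for $j<m$.

For $j=1$, let $X=\beta_1(A-\mathbb E_{\pi_0}A)$. This function is $\beta_1B$-Lipschitz, and $\pi_0$ is $\beta_1/B^2$-strongly log-concave. Gaussian concentration (Bakry et al., 2014, Chapter 5) gives $\mathbb E_{\pi_0}e^{tX}\le e^{t^2/(2k^2)}$. Hence
$$\mathbb E_{\pi_1}h_1^k=\mathbb E_{\pi_0}e^{(k-1)X}\,(\mathbb E_{\pi_0}e^{-X})^{k-1}\le e^{1/2}.$$

For $1<j<m$, put $I(\beta)=\int e^{-\beta W}$. The function $\beta^dI(\beta)=\int e^{-\beta W(y/\beta)}dy$ is log-concave in $\beta$ by Prékopa's theorem. Write $\beta=\beta_{j-1}$ and $\beta_j=(1+t)\beta$, where $t\le1/(2k\sqrt d)$. Then
$$\mathbb E_{\pi_j}h_j^k=\frac{I\big((1-(k-1)t)\beta\big)\,I\big((1+t)\beta\big)^{k-1}}{I(\beta)^k}\le\big[(1-(k-1)t)(1+t)^{k-1}\big]^{-d}\le e^{2dk^2t^2}\le e^{1/2}.$$

For $j=m$, Jensen's inequality and $\mathbb E_\pi|\theta|^2\le B^2$ give $h_m\le e^{1/2}$. The first claim now follows from Markov's inequality, and in every case $\mathbb E_{\pi_j}h_j^2\le2$.

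Let $X$ be an affine function with mean zero and variance one under $\pi_j$. By the Cauchy–Schwarz inequality and (F1), $\mathbb E_{\pi_{j-1}}X^2\le C$, and $\pi_{j-1}(|X-a|\le1/16)\le1/2$ for every $a$. These bounds give the covariance comparison. ∎

**Proof of Theorem 1.** Take $k=\lceil C\log(dBn/\delta)\rceil$ and $\epsilon=2^{-k}$, and let $\ell$ be a sufficiently large constant multiple of $k$.

*One stage.* Suppose we know the covariance of $\pi_{j-1}$ within a factor $2$. By Lemma S4 and (F2), we can choose linear coordinates in which $\pi_j$ is $r$-rounded, with $r=c/\sqrt{\log(2d)}$.

In these coordinates, the constant of the working target is polynomial in $d,B,k$. To see this, note that $W$ is $B^{-2}$-strongly convex and $|\nabla W(0)|\le2B$. So all $\pi_j$ have polynomially bounded second moments in the original coordinates. For a unit vector $e$, integration by parts gives $\operatorname{Var}_{\pi_j}(e^\top\theta)\,\mathbb E_{\pi_j}|\nabla\log\pi_j|^2\ge1$. Hence the change of coordinates and its inverse both have polynomially bounded norms.

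Stage $j$ runs Algorithm 1 on $\pi_j$ for $k$ recordings and returns the last one. By Lemma S4, $\pi_{j-1}$ is within $4\epsilon$ in total variation of a density bounded by $4\pi_j$. From such a start, Theorem S1 shows that the state of the exact process after $k$ recordings is within $2^{-k}$ of $\mu$. By Theorem S2, the stage therefore turns a draw from $\pi_{j-1}$ into a draw from $\pi_j$, except on a coupling failure of probability $O(\epsilon)$. Outside this failure, its expected cost is at most $dk^C$.

*Covariances.* For a log-concave distribution, $O(dk^3)$ independent draws determine the covariance within a factor $2$, with failure probability at most $\epsilon$. Indeed, by (F1) applied to each coordinate, the whitened differences of pairs of draws all have norm at most $Ck\sqrt d$, except with probability $\epsilon/2$. The matrix Chernoff inequality (Tropp, 2012) then applies to the truncated differences.

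We estimate the covariances of $\pi_0,\dots,\pi_{m-1}$ in order. Each draw from $\pi_j$ is generated afresh from $\pi_0$ by stages $1,\dots,j$, using the coordinates already chosen. Given those coordinates, the draws are independent. The set-up uses $O(m^2dk^3)\le d^2k^C$ stages.

*Output.* Pass a fresh draw through stages $1,\dots,m-1$. Then run Algorithm 1 on $\pi$ for $k+n$ recordings and keep the last $n$. If no coupling or covariance estimate fails, these particles coincide with the positions of a stationary chain with transition operator $P$. By Theorem S1,
$$|\operatorname{Cov}(\phi(\theta_i^*),\phi(\theta_j^*))|\le2^{-|i-j|}\operatorname{Var}_\pi\phi,$$
and summing over $i$ and $j$ gives (2).

The total failure probability is at most $d^2k^C2^{-k}\le\delta^2$. Outside failure, the expected cost is at most $M_0=(d^3+nd)k^C$. Stop the algorithm, with arbitrary output, if it reaches $2M_0/\delta$ simulations. This adds at most $\delta/2$ to the failure probability. The total variation error is then at most $\delta^2+\delta/2\le\delta$, and the expected cost is at most $M_0+2\delta M_0\le2M_0$. ∎

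## B Theoretical Results for the Lower Bound

We construct a posterior that is close to a product of $J\asymp d/\log(dM)$ blocks, each cut by many random hyperplanes. A small change in the frequency of the hyperplanes moves the mean of every block. A simulation, however, reveals at most one hyperplane in one block.

Let $C_0$ and then $C_1$ be large universal constants, and put
$$F=\lceil(C_1dM)^8\rceil,\qquad K=\lceil C_0\log F\rceil,\qquad J=\lfloor d/(K+1)\rfloor,\qquad L=F^6.$$
For suitable $c$ and $d_0$, the hypotheses of Theorem 2 give $J\ge1$, and hence $J\ge cd/\log(dM)$. Define $\rho$ by $\bar\Phi(\rho)=1/F$, where $\bar\Phi$ is the standard normal tail. Then $e^{\rho^2/2}\le F\le C\rho e^{\rho^2/2}$.

Split $\theta$ into $J$ blocks $(\alpha_j,\omega_j)\in\mathbb R\times\mathbb R^K$. The remaining coordinates receive independent standard normal priors and do not enter the likelihood, so we omit them. The prior potential is
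$$U(\theta)=\sum_{j=1}^J\Big\{\frac{\alpha_j^2}2+\log\big(1+e^{L(|\omega_j|^2-K)}\big)\Big\}.$$
It is smooth and convex, with $|\nabla U|\le(2L+1)|\theta|$.

For $j\le J$ and $i\le F$, draw independently $w_{ji}\sim N(0,I_K)$ and $\chi_{ji}\sim\operatorname{Bernoulli}(p)$, where $p\in[1/2,3/4]$. Put
$$c_{ji}(\theta)=\frac{\alpha_j}{\rho}+\frac{w_{ji}^\top\omega_j}{\sqrt K}-\rho.$$
The sample space consists of the observed point $x$ and the pairs $(j,i)$ with $\chi_{ji}=1$. Their unnormalized probabilities are $1$ and $e^{Lc_{ji}(\theta)}$, respectively. Since $c_{ji}$ is affine, this is an exponential family with $S(x)=0$ and
$$Z(\theta)=1+\sum_{j,i}\chi_{ji}e^{Lc_{ji}(\theta)}.$$
Define the unit vector $e$ by $e^\top\theta=J^{-1/2}\sum_j\alpha_j$.

Let $\nu$ be the product of $N(0,1)$ and the uniform distribution on $\{|\omega|^2\le K\}$. Let $\mathcal K_j$ be the set of values of block $j$ at which $c_{ji}\le0$ for all $i$ with $\chi_{ji}=1$. Put
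$$D_j=\nu(\mathcal K_j),\qquad N_j=\int_{\mathcal K_j}\alpha\,d\nu,\qquad a(p)=\frac{\mathbb EN_j}{\mathbb ED_j}.$$

**Lemma S5 (One block).** *There is a universal $c_0>0$ such that $a'(p)\le-c_0$ on $[1/2,3/4]$. For each such $p$, with probability at least $7/8$, the following hold for all $j$ and $i$:*
$$D_j\ge c_0,\qquad|N_j/D_j-a(p)|\le CF^{-1/8},\qquad|w_{ji}|^2\le1.05K.\tag{10}$$

*Proof.* For a fixed block value $(\alpha,\omega)$, the probability that $c_{ji}>0$ is
$$q=\bar\Phi\big((\rho-\alpha/\rho)\sqrt K/|\omega|\big).$$
Thus $\mathbb ED_j=\int(1-pq)^Fd\nu$ and $\mathbb EN_j=\int\alpha(1-pq)^Fd\nu$.

Under $\nu$, we can write $|\omega|=\sqrt Ke^{-E/K}$ with $E$ standard exponential. Suppose $\rho\to\infty$ and $K/\rho^2\to\infty$. For fixed $(\alpha,E)$, the argument of $\bar\Phi$ is $\rho-\alpha/\rho+o(1/\rho)$, so $Fq\to e^\alpha$. Both $(1-pq)^F$ and its derivative in $p$ are bounded by $2$ in absolute value. By dominated convergence, $\mathbb ED_j$, $\mathbb EN_j$ and their derivatives converge uniformly in $p$.

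The limit of $\mathbb ED_j$ is positive. The limit of $a(p)$ is the mean of the density proportional to $\exp(-\alpha^2/2-pe^\alpha)$, and its derivative is $-\operatorname{Cov}(\alpha,e^\alpha)<0$ under that density. Since $K\ge C_0\rho^2/2$, large enough $C_0$ and $C_1$ give $\mathbb ED_j\ge2c_0$ and $a'\le-c_0$.

For concentration, take $C_0$ so large that $\mathbb P(|w_{ji}|^2>1.05K)\le F^{-3}$. Under $\nu$, a unit linear function of $\omega$ is symmetric, and its even moments are at most the standard normal ones. When $|w_{ji}|^2\le1.05K$ and $F$ is large, the Chernoff bound therefore gives
$$\nu(c_{ji}>0)\le e^{-\rho^2/2.2}\le F^{-0.9}.$$
By Hölder's inequality, $\int_{\{c_{ji}>0\}}(1+|\alpha|)\,d\nu\le CF^{-0.81}$.

Resampling $(w_{ji},\chi_{ji})$ changes $\mathcal K_j$ only inside the old and new half-spaces. The Efron–Stein inequality thus bounds the variances of $D_j$ and $N_j$ by $CF(F^{-1.62}+F^{-3})\le CF^{-1/2}$. By Chebyshev's inequality, all $2J$ variables lie within $F^{-1/8}$ of their means, except with probability $CdF^{-1/4}$. A union bound over the $w_{ji}$ completes the proof. ∎

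**Lemma S6 (The posterior).** *If (10) holds, then the model satisfies Assumptions 1 and 2 with $B=(dM)^C$, and*
$$\operatorname{Var}_\pi(e^\top\theta)\le C,\qquad\big|\mathbb E_\pi[e^\top\theta]-\sqrt J\,a(p)\big|\le C\sqrt J\,F^{-1/8}.$$

*Proof.* Extend $\nu$ to a measure $\nu_+$ by keeping the same constant density in $\omega$ on all of $\mathbb R^K$. Then $\pi$ is proportional to $\gamma\,\nu_+^{\otimes J}$, where
$$\gamma(\theta)=Z(\theta)^{-1}\prod_j\big(1+e^{L(|\omega_j|^2-K)}\big)^{-1}.$$
Let $g_j$ be the maximum of $|\omega_j|^2-K$ and of the $c_{ji}$ with $\chi_{ji}=1$. Both $\gamma$ and $\prod_j1\{g_j\le0\}$ lie between
$$\gamma_-=\big(1-2dFe^{-\sqrt L}\big)\prod_j1\{g_j\le-L^{-1/2}\}\qquad\text{and}\qquad\gamma_+=\prod_je^{-L(g_j)_+/d}.$$

Given $\omega_j$, each $c_{ji}$ is normal with standard deviation $1/\rho$. The ball $|\omega|^2\le K+t$ has $\nu_+$-measure at most $e^{t/2}$, and the shell $\big||\omega|^2-K\big|\le t$ has measure at most $te^{t/2}$. Hence
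$$\nu_+(|g_j|\le t)\le2F\rho\,te^{t/2}.$$
The $j$th factors of $\gamma_-$ and $\gamma_+$ therefore have integrals $D_j-O(F\rho/\sqrt L)$ and $D_j+O(F\rho d/L)$. Since $D_j\ge c_0$ and $d,\rho\le F^{1/8}$, we get $\int\gamma_+/\int\gamma_-\le1+C/F$.

It follows that $\pi$ is within $C/F$ in total variation of $\pi_\infty=\bigotimes_j\nu(\cdot\mid\mathcal K_j)$. Both measures are at most twice the product probability measure proportional to $\gamma_+\nu_+^{\otimes J}$. So under both, $\mathbb E\alpha_j^4\le C$ and $\mathbb E|\theta|^2\le Cd$. By the Cauchy–Schwarz inequality, the first two moments of $e^\top\theta$ under $\pi$ and $\pi_\infty$ differ by at most $Cd/\sqrt F$.

Under $\pi_\infty$, the mean of $e^\top\theta$ is $J^{-1/2}\sum_jN_j/D_j$, and its variance is at most $1/c_0$. The two estimates follow from (10). Finally, $|S|\le2L$, so the assumptions hold with $B=(dM)^C$. ∎

**Proof of Theorem 2.** Put $t=1/(8\sqrt M)$, $p_0=1/2$ and $p_1=1/2+t$. The collection consists of the models that satisfy (10) for $p_0$ or for $p_1$. Run the algorithm on the random model, and reveal all $w_{ji}$ to it in advance.

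A simulation at $\theta$ can be implemented by rejection. Draw an outcome from the model in which all $\chi_{ji}$ equal $1$. If the outcome is $x$, return it. If it is $(j,i)$, read $\chi_{ji}$, return the outcome if $\chi_{ji}=1$, and draw again otherwise. This procedure terminates almost surely and has the correct distribution.

The bits read for the first time form an independent Bernoulli$(p)$ sequence, and each simulation reads at most one new bit equal to $1$. So $\widehat T$ is a function of the first $M$ waiting times for a $1$ in this sequence, and of independent randomness whose law does not depend on $p$. The waiting times are independent geometric variables. The Kullback–Leibler divergence between their joint laws under $p_0$ and $p_1$ is
$$-M\log(1-4t^2)\le1/15.$$
By Pinsker's inequality, the two laws of $\widehat T$ are within $1/4$ in total variation.

Lemma S5 gives $|a(p_0)-a(p_1)|\ge c_0t$. Hence, for at least one $p\in\{p_0,p_1\}$,
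$$\mathbb P\big(|\widehat T-\sqrt J\,a(p)|\ge c_0t\sqrt J/2\big)\ge3/8.$$
This event and (10) occur together with probability at least $1/4$. For large $C_1$, the error in the mean in Lemma S6 is at most $c_0t\sqrt J/4$, because $F^{-1/8}\le1/(C_1dM)$. So there is a fixed model satisfying (10) for which
$$\mathbb P\big(|\widehat T-\mathbb E_\pi[e^\top\theta]|\ge c_0t\sqrt J/4\big)\ge1/4.$$
Since $t\sqrt J\ge c\sqrt{d/(M\log(dM))}$, the theorem follows. ∎
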